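# Random Spanning Forests for Arrow Matrix Decomposition: A Tight Doubly Exponential Width Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Arrow matrix decompositions are computed in practice by ordering the vertices along a minimum spanning forest with random weights. We determine the worst-case width that this heuristic needs. On graphs of treewidth at most $w$ and maximum degree at most $\Delta$, the width required for the first matrix to miss at most a $1/x$ fraction of the edges in expectation is $\exp(x^{\Theta(w\Delta)})$, once $x$, $w$ and $\Delta$ exceed absolute constants. The lower bound holds for planar graphs, although a suitable ordering always achieves width $O(xw\Delta)$. For every $\delta>0$, we also construct planar graphs of bounded degree and treewidth $O(\log\log n)$ on which the heuristic misses a $1/3-\delta$ fraction of the edges with high probability, at any width up to $c_\delta n$. The same construction gives a local limit of finite planar graphs of maximum degree four whose minimal spanning forest is disconnected.

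## 1 Introduction

Gianinazzi et al. [1] speed up distributed sparse matrix multiplication by writing the sparse matrix as a sum of permuted *arrow matrices*. Their communication bound for $p$ processors [1, Theorem 2] requires an *$x$-compacting* decomposition with $x=\Omega(\log^2p)$: each matrix must have $x$ times fewer nonzeros than the previous one.

They construct such decompositions in two ways. The first uses separators and has guarantees for planar graphs and graphs of bounded treewidth. The second draws random edge weights, computes a minimum spanning forest, and lays out its trees. Only the second is used in their experiments, where it works very well. Its analysis covers the edges of the forest, but not the other edges of the graph.

This leaves a natural question. *On graphs that have highly compacting decompositions, does the random forest find one, and at what width?*

For bounded treewidth and degree, we show that it does, at a width independent of the number of vertices. Width $\exp(x^{O(w\Delta)})$ suffices to miss at most a $1/x$ fraction of the edges in expectation (Theorem 1). This bound is tight up to the constant in the top exponent, even for planar graphs, when $w\ge192$, $\Delta\ge5$ and $x$ exceeds an absolute constant (Theorem 2).

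For planar graphs of bounded degree, the answer is no. We give such graphs on which, with high probability, the first matrix holds barely more edges than a spanning tree, even at a width that is a small constant times $n$ (Theorem 3). Almost a third of the edges remain, so the compaction factor is at most about $3$. Table 1 summarizes these results.

The cause is a property of random minimum spanning trees. In our graphs, removing a single tree edge separates the ends of a constant fraction of all edges. In the limit, this yields a unimodular planar graph of bounded degree with a disconnected minimal spanning forest (Theorem 4). The uniform spanning forest of such a limit is always connected [4].

**Table 1.** Worst-case width needed to miss at most a $1/x$ fraction of the edges.

| Graph family | A suitable ordering | Random forest heuristic |
|---|---|---|
| Treewidth $w\ge192$, degree $\Delta\ge5$, $x\ge x_0$ | $O(xw\Delta)$ | $\exp(x^{\Theta(w\Delta)})$ |
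| Planar, treewidth $O(\log\log n)$, fixed $x>3$, large fixed degree | $O(\log\log n)$ | $\Omega(n)$ |

## 2 Background

**Graphs.** We identify a symmetric sparsity pattern with a simple graph $G$ on $n$ vertices and $m$ edges. In an ordering $\pi$ of the vertices, the *length* of an edge $uv$ is $|\pi(u)-\pi(v)|$.

**Arrow decompositions.** A matrix has arrow-width $b$ if every nonzero lies in the first $b$ rows, in the first $b$ columns, or within distance $b$ of the diagonal. A $b$-arrow decomposition is a sum $\mathbf A=\sum_{i\ge0}\mathbf P_i\mathbf B_i\mathbf P_i^\top$ with permutation matrices $\mathbf P_i$ and matrices $\mathbf B_i$ of arrow-width $b$.

**The random forest heuristic.** One round of the algorithm of [1, Sections 5.1, 5.3, 5.4] proceeds as follows.

1. *Prune* the $b$ vertices of highest degree and place them first.
2. Give the remaining edges independent uniform weights in $[0,1]$, and compute the minimum spanning forest.
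3. List its trees one after another in *smallest-first order*: the root comes first, followed by the subtrees of its children in increasing order of size, each listed recursively.

Edges that have a pruned end or length at most $b$ form $\mathbf B_0$. The other edges are *missed* and pass to the next round. We write $R_b(G)$ for their number. All our results hold for any choice of roots and any rule for breaking ties.

If the final decomposition is $x$-compacting with $x>1$, summing a geometric series gives $R_b(G)\le m/x$. Conversely, if every round misses at most a $1/(x+1)$ fraction of its edges, the decomposition is $x$-compacting.

**Minimum spanning trees.** Suppose that the weights are distinct. An edge is in the minimum spanning tree (MST) if and only if no path of lighter edges joins its ends. If some path of edges of weight at most $p$ joins two vertices, then their MST path also has all weights at most $p$.

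We use Harris's inequality [10]: for independent weights, an event preserved by lowering weights and an event preserved by raising weights are negatively correlated.

## 3 Related Work

**Arrow-width and reordering.** Gianinazzi et al. [1, Lemma 3] prove that most edges of a bounded-degree tree are short in smallest-first order. Lemma 2 below is a variant of this. Distel et al. [11] show that every planar graph has an ordering of arrow-width $O(\sqrt n\log^2n)$. Their ordering does not come from a random forest. We know of no earlier upper or lower bound for the heuristic on graphs with cycles that goes beyond counting the forest edges.

**Minimal spanning forests.** The minimal spanning forest of $\mathbb Z^2$ is connected [5], whereas that of $\mathbb Z^d$ was recently shown to be disconnected for $d\ge7$ [6]. Lyons, Peres and Schramm [2] describe an infinite planar graph whose minimal spanning forest has two components. That example shows that planarity alone does not force connectivity. We need finite graphs in which a positive fraction of the edges is affected, and our infinite example is a local limit in the sense of Benjamini and Schramm [7]. For such limits of planar maps, Angel, Hutchcroft, Nachmias and Ray [4] prove that the uniform spanning forest is connected.

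**Sharp thresholds.** The construction closest to ours is due to Angel and Hutchcroft [3]. They place supercritical tori along a canopy tree and join them by many long paths, obtaining a unimodular graph with an infinite critical cluster. We borrow the idea of joining reliable grids by tuned families of paths. Such a family computes the tribes function of Ben-Or and Linial [8], and sharpening a threshold by series composition goes back to Moore and Shannon [9]. Our addition is a planar hierarchy in which the thresholds decrease from level to level, so that each level repairs the rare failures of the level below it.

## 4 Upper Bound for Bounded Treewidth

We show that the edges of weight at most $1-\varepsilon$ mostly form small clusters, and that smallest-first order keeps most small clusters together. Throughout this section, $W=(w+1)\Delta$.

### 4.1 Pieces with Small Boundary

The first lemma is a standard consequence of closing a set of tree nodes under lowest common ancestors (see, e.g., [12]).

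**Lemma 1.** *Let $G$ have treewidth at most $w$ and maximum degree at most $\Delta$. For every integer $s\ge1$, its vertices can be partitioned into pieces of size at most $s$ such that at most $3W$ edges leave each piece and at most $6Wn/s$ edges join different pieces.*

*Proof.* Take a nice tree decomposition of width at most $w$. It is a rooted binary tree, and assigning each vertex to the topmost node whose bag contains it assigns at most one vertex to each node.

Consider an edge of this tree. If an edge of $G$ has its ends assigned to different sides of it, then one of these ends lies in the bag of the lower node. Hence there are at most $W$ such edges of $G$.

Repeatedly mark a lowest node whose remaining subtree has at least $s$ assigned vertices, and remove that subtree. This marks at most $n/s$ nodes. Closing the marked set under lowest common ancestors at most doubles its size. Each component of unmarked nodes now has fewer than $s$ assigned vertices and at most two marked neighbors.

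The pieces are the vertex sets assigned to these components and to the individual marked nodes. Each piece is bounded by at most three tree edges, and there are at most $6n/s$ such tree edges in total. ∎

After discarding isolated vertices we have $n\le2m$. Listing the pieces consecutively with $s=\lceil12Wx\rceil$ therefore misses at most $m/x$ edges at width $s$. This gives the middle column of Table 1.

### 4.2 Long Forest Edges

**Lemma 2.** *Let $t\ge1$. In smallest-first order of an $n$-vertex forest of maximum degree at most $\Delta$, at most $n/t$ edges have length greater than $\Delta t$.*

*Proof.* Call a vertex *large* if its subtree has at least $t$ vertices. The edge from a vertex $v$ to its parent has length one plus the total size of the subtrees of the earlier siblings of $v$. If this exceeds $\Delta t$, some earlier sibling is large, and hence so is $v$.

Thus $v$ is a child other than the first in the forest of large vertices. The number of such children is at most the number of leaves of that forest. These leaves have disjoint subtrees of size at least $t$, so there are at most $n/t$ of them. ∎

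### 4.3 The Width Bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $x\ge2$ and $w,\Delta\ge1$. If $G$ has treewidth at most $w$ and maximum degree at most $\Delta$, then $\mathbb E\,R_b(G)\le m/x$ for every $b\ge\exp(x^{Cw\Delta})$.*

*Proof.* Work in the graph left after pruning, and ignore its isolated vertices. Let $n\le2m$ be its number of vertices. Set
$$\varepsilon=\frac1{6x},\qquad J=\Big\lceil\varepsilon^{-3W}\ln\frac\Delta\varepsilon\Big\rceil,\qquad \Lambda=\Big\lceil\frac{24WJ\Delta}{\varepsilon}\Big\rceil,\qquad S=\Lambda^J .$$
A *cluster* is a component of the subgraph formed by the edges of weight at most $1-\varepsilon$.

For $i=1,\dots,J$, apply Lemma 1 with $s=\Lambda^i$. Let $E_i$ be the set of edges between pieces, and let $\partial_i(v)\subseteq E_i$ be the set of edges leaving the piece of $v$. Call $v$ *exceptional* if $\partial_i(v)$ meets $E_{i'}$ for some $i<i'$. The number of exceptional vertices is at most
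$$\sum_{i<i'}2|E_{i'}|\Lambda^i\le\sum_{i<i'}12Wn\Lambda^{i-i'}\le\frac{24WJn}{\Lambda}\le\frac{\varepsilon n}\Delta .$$

For any other vertex $v$, the sets $\partial_1(v),\dots,\partial_J(v)$ are disjoint. Independently, each consists entirely of edges heavier than $1-\varepsilon$ with probability at least $\varepsilon^{3W}$. If one of them does, the cluster of $v$ has at most $S$ vertices. So the cluster of $v$ is larger than $S$ with probability at most $(1-\varepsilon^{3W})^J\le\varepsilon/\Delta$.

Let $t=\lceil S\Delta/\varepsilon\rceil$. We set aside three kinds of edges.

- Edges heavier than $1-\varepsilon$. Their expected number is at most $\varepsilon m$.
- Edges in clusters with more than $S$ vertices. Their expected number is at most $\Delta\cdot2\varepsilon n/\Delta\le4\varepsilon m$.
- Edges in clusters with at most $S$ vertices that contain a forest edge longer than $\Delta t$. By Lemma 2, there are at most $(n/t)(S\Delta/2)\le\varepsilon m$ of these.

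For every other edge, the forest path between its ends stays in its cluster. This path has fewer than $S$ edges, each of length at most $\Delta t$. Hence $\mathbb E\,R_b(G)\le6\varepsilon m=m/x$ whenever $b\ge S\Delta t$.

Finally, $\ln(S\Delta t)=O(J\ln\Lambda)\le x^{O(W)}$. ∎

The hypotheses pass to subgraphs. Apply the theorem with $2x+2$ in place of $x$, and repeat each round until it misses at most a $1/(x+1)$ fraction of its edges. By Markov's inequality, this gives an $x$-compacting decomposition with at most two attempts per round in expectation.

## 5 Constructing Hard Instances

Take two binary trees and join corresponding leaves by *rungs* that tend to be heavy. We would like the MST to consist of a left half and a right half, with almost every rung running between them. In a large graph, however, some rungs are light, and they tie the two sides together locally.

We prevent this with *fuses*. A fuse of level $k$ almost certainly cannot be crossed below a threshold $p_{k+1}$, but can very likely be crossed at a slightly higher threshold $p_k$. A light rung then affects only the small part of the graph behind its fuse.

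### 5.1 The Network

Fix integers $j\ge16$ and $\mu\ge1$, and let $q=2^{-j}$. Define
$$h_k=\frac{4^k}q,\qquad \theta_k=2q(1-2^{-k}),\qquad p_k=2^{-\theta_k},\qquad p_\infty=2^{-2q},$$
$$\ell_k=\Big\lceil\frac{h_k+1}{\theta_{k+1}}\Big\rceil,\qquad \sigma_k=1+\Big\lceil\frac{2k}j\Big\rceil,\qquad \mu_k=\min(\mu,\sigma_k),\qquad a_k=8\Big\lceil\frac{\sigma_k}\mu\Big\rceil .$$
Then $p_1=2^{-q}>p_2>\dots>p_\infty\ge1-2q$. The sequences $\mu_k$ and $a_k$ are nondecreasing, and for $k\ge1$,
$$\mu_ka_k\ge8\sigma_k,\qquad q^{\sigma_k}\le1/h_k,\qquad a_k\le8(k+1). \tag{1}$$

**Skeleton.** The skeleton has *nodes* and three kinds of edges: *links*, *teeth* and *rungs*. All edges of the binary trees below are links. Let $N_0$ be a single rung. For $k\ge1$, define the following.

- A *gate* of level $k$ consists of two complete binary trees of depth $h_k$, with corresponding leaves joined by teeth.
- A *fuse* of level $k$ is a chain of $9h_k$ gates. The right root of each gate is linked to the left root of the next.
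- $H_k$ consists of a left and a right complete binary tree of depth $2h_k$, with a *child* between each pair of corresponding leaves. A child is a copy of $N_{k-1}$. For $k=1$ it is a rung joining the two leaves. For $k>1$ its left and right terminals are linked to the left and right leaf.
- $N_k$ consists of a fuse of level $k$ and a copy of $H_k$, with the right root of the last gate linked to the left root of $H_k$. Its left terminal is the left root of the first gate. Its right terminal is the right root of $H_k$.

Nodes and edges introduced in step $k$ have *level* $k$. The skeleton is series-parallel and has maximum degree three. Fix a plane drawing of it.

**Thickening.** Replace each node $v$ of level $k$ by an $a_k\times a_k$ grid, the *square* $Q_v$. Assign the skeleton edges at $v$ to distinct sides of $Q_v$ in their cyclic order, using opposite sides when $v$ has degree two.

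A link $uv$ becomes a noncrossing matching between the assigned side of the smaller square and equally many consecutive vertices on the assigned side of the other. This matching and the straight lines that continue it through both squares span a rectangular grid, the *strip* of the link. Edges of squares and matchings are called *grid edges*.

A tooth or rung remains a single edge, attached to one vertex on each assigned side. Its two *rows* are the straight lines that run from these vertices across their squares.

From now on, $H_k$ and $N_k$ denote the thickened graphs. They are planar and have maximum degree four.

**Weights.** The *bottleneck* of a weighted two-terminal graph is the least $p$ for which its terminals are joined by edges of weight at most $p$. The *standard gadgets* are:

- for a grid edge of level $k$, an edge in parallel with $\mu_k-1$ paths of length two;
- for a tooth of level $k$, a path of length $\ell_k$.

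We give $H_K$ independent weights. A grid edge or tooth is distributed as the bottleneck of its standard gadget under independent uniform weights. The rungs have any common continuous distribution satisfying
$$\Pr[\text{weight}\le p_1]\le2^{-9/q}. \tag{2}$$

The next lemma lets us pass between $H_K$ and a graph with uniform weights.

**Lemma 3.** *Let $G$ arise from a connected graph $H$ by replacing each edge $e=uv$ with a connected graph $G_e$ that meets the rest only in $u$ and $v$. Give $G$ distinct weights, and give $e$ the bottleneck of $G_e$ as its weight. Then the MST of $G$ contains a subdivision of the MST of $H$, in which each edge $e$ is replaced by a path in $G_e$.*

*Proof.* Let $e=uv$ be in the MST of $H$, and let $g$ be an edge on the $u$–$v$ path in the MST of $G_e$. Then $g$ is no heavier than $e$.

Suppose that a path of lighter edges joins the ends of $g$ in $G$. This path cannot stay in $G_e$, so it contains a $u$–$v$ path that uses no edge of $G_e$. That gives a $u$–$v$ path in $H$ of edges lighter than $e$, a contradiction. Hence $g$ is in the MST of $G$. ∎

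### 5.2 Size and Treewidth

Let $r_k=2^{2h_1+\dots+2h_k}$ be the number of rungs in $H_k$, with $r_0=1$. We write $r=r_K$.

**Lemma 4.** *The treewidth of $H_K$ is less than $12a_K$. After substituting the standard gadgets, level $k$ contributes $O(k^3r/r_{k-1})$ edges other than rungs. In total there are at most $c_1r$ such edges, where $c_1$ is an absolute constant.*

*Proof.* In a tree decomposition of width two of the skeleton, replace each node by the boundary of its square, which has at most $4a_K$ vertices. Cover the interior of each square by a path of bags, each holding the boundary and at most $a_K+1$ interior vertices. All bags have size at most $12a_K$.

Since $\ell_k\le h_k^2$ and $9h_k^3\le2^{h_k}$, a copy of $N_k$ has $O(2^{2h_k})$ nodes of level $k$ and at most $2^{2h_k}$ edges in its tooth gadgets of level $k$. Each node accounts for $O(a_k^2\mu_k)=O(k^3)$ edges. There are $r/r_k$ copies of $H_k$, and $r_k=2^{2h_k}r_{k-1}$. Summing over $k$ gives the result. ∎

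All gadgets in this paper are two-terminal series-parallel graphs. Substituting them preserves planarity and the treewidth bound.

### 5.3 Links and Fuses

For $k\in\{1,2,\dots,\infty\}$, call an edge *$k$-open* if its weight is at most $p_k$. An $\infty$-open edge is $k$-open for every $k$. A *crossing* of a rectangular grid is a path in it joining two opposite sides.

If a square has $\infty$-open crossings in both directions, then all its $\infty$-open crossings lie in one component of the $\infty$-open subgraph of $H_K$. We call this component the *core* of the square.

A link is *sound* if both its squares have cores and its strip has an $\infty$-open crossing in the long direction. Such a crossing contains a crossing of each square. So the two ends of a sound link have the same core.

**Lemma 5.** *A link of level $k$ is unsound with probability at most $h_k^{-3}$.*

*Proof.* Let $i\in\{k-1,k\}$ be the lower level of its two ends. Soundness requires five crossings. Each is a crossing of a grid with at least $a_i$ lines in the direction of the crossing and at most $2a_k$ vertices per line. Each edge involved fails to be $\infty$-open with probability at most $\kappa=(4q)^{\mu_i}$.

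If a crossing is absent, some self-avoiding dual path across the grid cuts at least $a_i$ edges, none of them $\infty$-open. There are at most $2a_k3^L$ dual paths that cut $L$ edges. Using $12q\le\sqrt q$ and (1), the link is unsound with probability at most
$$5\cdot2a_k\sum_{L\ge a_i}(3\kappa)^L\le20a_k(12q)^{\mu_ia_i}\le20a_kq^{4\sigma_i}\le20a_k(h_k/4)^{-4}\le h_k^{-3}.\qquad∎$$

A tooth of level $k$ is *live* if it is $k$-open and both its rows are $\infty$-open. A fuse of level $k$ *conducts* if:

- each of its gates has a live tooth whose two routes to the roots of the gate consist of sound links; and
- the links between consecutive gates, and the link to $H_k$, are sound.

In that case, a $k$-open path joins the core of the left terminal of $N_k$ to the core of the left root of $H_k$.

For $k\ge1$, a copy of $N_k$ *leaks* if every gate of its fuse has a $(k+1)$-open tooth. A rung leaks if it is $1$-open. The teeth of any one gate separate the terminals of $N_k$. Hence no $k$-open path can pass through a non-leaking child of $H_k$ from left to right.

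**Lemma 6.** *A fuse of level $k$ fails to conduct with probability at most $20/h_k$. The probability that some child of a given copy of $H_k$ leaks is at most $1/h_k$.*

*Proof.* Write $h=h_k$. Since $\theta_k/\theta_{k+1}\le1-2^{-k-1}$, we have $\theta_k\ell_k\le(1-2^{-k-1})h+2$. The $2^h$ teeth of a gate are live independently, each with probability at least $2^{-\theta_k\ell_k-4qa_k}$. Moreover,
$$h-\theta_k\ell_k-4qa_k\ge\frac{2^{k-1}}q-2-32q(k+1)\ge\sqrt h .$$
So the gate has no live tooth with probability at most $\exp(-2^{\sqrt h})\le h^{-3}$.

Condition on a particular tooth being the first live one. The edges that determine whether earlier teeth are live play no role in the soundness of its $2h$ links. By Harris's inequality, conditioning on the tooth itself being live does not make an unsound link more likely. So one of these links is unsound with conditional probability at most $2h\cdot h^{-3}$.

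Counting one further link per gate, the fuse fails with probability at most $9h(2h+2)h^{-3}\le20/h$.

Next, a gate of level $k$ has a $(k+1)$-open tooth with probability at most $2^{h_k-\theta_{k+1}\ell_k}\le1/2$. Thus $N_k$ leaks with probability at most $2^{-9h_k}$. By (2), this also holds for $k=0$. Since $H_k$ has $2^{8h_{k-1}}$ children, one of them leaks with probability at most $2^{-h_{k-1}}\le1/h_k$. ∎

### 5.4 A Tree Edge That Separates Most Rungs

Let $K\ge2$, and let $T$ be the MST of $H_K$. Suppose that both root squares of $H_K$ have cores and that these cores are distinct. Choose vertices $y_L$ and $y_R$ on $\infty$-open crossings of the left and right root squares by a fixed rule. Let $f$ be the heaviest edge on the $T$-path between them.

The edge $f$ is not $\infty$-open. Consequently, every core lies entirely in one component of $T-f$.

A rung $e$ determines nested copies $H_1\subset N_1\subset H_2\subset\dots\subset H_K$. Let $\lambda_k$ and $\rho_k$ be the left and right leaves of $H_k$ at the child containing $e$. For $k<K$, let $Z_k$ consist of $N_k$, the square of $\lambda_{k+1}$, and the matching between them. We consider these conditions:

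- $(\mathrm S_k)$: all links on the two routes from the roots of $H_k$ to the child containing $e$ are sound, including the links that attach this child when $k>1$.
- $(\mathrm L_k)$: no child of $H_k$ leaks.
- $(\mathrm F_k)$, for $k<K$: the fuse of $N_k$ conducts.

Condition $(\mathrm S_k)$ involves at most $4h_k+2$ links. By Lemmas 5 and 6, the three conditions fail with probabilities at most
$$1/h_k,\qquad 1/h_k,\qquad 20/h_k. \tag{3}$$

**Lemma 7.** *Suppose that the conditions hold at all levels from $k_0$ to $K$. Then $f$ is defined. If $f\notin Z_{K-1}$, then the cores of $\lambda_{k_0}$ and $\rho_{k_0}$ lie in different components of $T-f$.*

*Proof.* Both root squares have cores by $(\mathrm S_K)$, and these are distinct by $(\mathrm L_K)$. So $f$ is defined.

Sound links lead from $\rho_{k_0}$ all the way to the right root of $H_K$. Hence the core of $\rho_{k_0}$ contains $y_R$.

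Let $C_k$ be the core of $\lambda_k$. Then $y_L\in C_K$. It remains to show that $C_k$ and $C_{k+1}$ lie on the same side of $f$ for $k_0\le k<K$.

Choose $u_k\in C_k$ in the square of $\lambda_k$, and $u_{k+1}\in C_{k+1}$ in the square of $\lambda_{k+1}$. By $(\mathrm S_k)$, $(\mathrm F_k)$ and $(\mathrm S_{k+1})$, a $k$-open path joins them. So the $T$-path $P$ from $u_k$ to $u_{k+1}$ is $k$-open.

We claim that $P$ meets $C_{k+1}$ before it first leaves $Z_k$. This is clear if it never leaves. Otherwise, it first leaves through one of two links.

- *The link at the right terminal of $N_k$.* Then $P$ has passed through a child of $H_k$ from left to right. This contradicts $(\mathrm L_k)$.
- *The link from $\lambda_{k+1}$ to its parent.* The two links at $\lambda_{k+1}$ use opposite sides, so $P$ has crossed the square of $\lambda_{k+1}$. It has therefore met an $\infty$-open crossing in the other direction, which lies in $C_{k+1}$.

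This proves the claim. An initial segment of $P$ thus joins $C_k$ to $C_{k+1}$ inside $Z_k\subseteq Z_{K-1}$, and this segment avoids $f$. ∎

**Lemma 8.** *With probability at least $1-3\cdot4^{-K}$, some edge $f$ of $T$ has the property that at least $(1-80q)r$ rungs have their ends in different components of $T-f$.*

*Proof.* Call a rung *good* if all its conditions hold and both its rows are $\infty$-open. The ends of a good rung lie in the cores of $\lambda_1$ and $\rho_1$. Since $a_1\le16$, the requirement on the rows fails with probability at most $60q$.

Let $X$ be the fraction of rungs that violate this requirement or a condition of level less than $K$. By (3),
$$\mathbb EX\le60q+\sum_{k\ge1}22/h_k\le70q .$$
Each of these events is determined inside one child of $H_K$. So $X$ is an average of $2^{2h_K}$ independent variables in $[0,1]$. Chebyshev's inequality gives $\Pr[X>71q]\le2^{-2h_K}q^{-2}\le4^{-K}$.

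Let $Y$ be the fraction of rungs that violate $(\mathrm S_K)$ or $(\mathrm L_K)$. By (3) and Markov's inequality, $\Pr[Y>q]\le2/(qh_K)=2\cdot4^{-K}$.

Outside these two events, at least $(1-72q)r$ rungs are good. The sets $Z_{K-1}$ belonging to different children of $H_K$ are disjoint. Therefore $f\in Z_{K-1}$ for at most a $2^{-2h_K}\le q$ fraction of the rungs. Lemma 7 with $k_0=1$ applies to all other good rungs. ∎

## 6 Lower Bounds

### 6.1 From Separated Rungs to Missed Edges

We first account for pruning. Let $G_0$ be a connected graph of maximum degree less than $\Delta$, where $\Delta\ge5$, with a vertex of degree two. To *pad $G_0$ by $M$*, take a caterpillar whose $M$ spine vertices all have degree $\Delta$, and identify one of its leaves with that vertex. This adds at most $M\Delta$ edges and preserves planarity and our treewidth bounds.

**Lemma 9.** *Let $G$ be $G_0$ padded by $M$, and let $b\le M$. Suppose that $L$ edges of $G_0$ join the two components obtained by deleting some edge from the MST of $G_0$. Then $R_b(G)\ge L-2b\Delta$.*

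*Proof.* Only spine vertices are pruned, and the forest computed by the heuristic restricts to the MST of $G_0$. For any choice of root, one side of the deleted edge is a rooted subtree. It therefore occupies an interval of the ordering.

An edge of length at most $b$ that leaves this interval has an end among its first $b$ or last $b$ vertices. There are at most $2b\Delta$ such edges. ∎

The proof applies to every depth-first order of the forest, so the lower bounds below do not depend on the smallest-first rule.

### 6.2 Bounded Treewidth

**Theorem 2.** *There are absolute constants $c>0$ and $x_0$ with the following property. For all $x\ge x_0$ and all integers $w\ge192$ and $\Delta\ge5$, there is a connected planar graph $G$ of treewidth at most $w$ and maximum degree $\Delta$ such that, for every $b\le\exp(x^{cw\Delta})$,*
$$\Pr\big[R_b(G)\ge1.25\,m/x\big]\ge0.99 .$$
*In particular, $\mathbb E\,R_b(G)>m/x$.*

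*Proof.* Let $j$ be the largest integer with $25\cdot4^j\le x$. For large $x_0$ we have $j\ge16$, $x\le8^j$ and $c_1+1\le q^{-2}$. Set
$$\mu=\Big\lfloor\frac{\Delta-1}4\Big\rfloor\ge\frac\Delta8,\qquad t=\Big\lfloor\frac w{96}\Big\rfloor\ge\max\Big(2,\frac w{192}\Big),\qquad K=\Big\lfloor\frac{j(t\mu-1)}2\Big\rfloor\ge8 .$$
Then $\sigma_K\le t\mu$, so $12a_K\le96t\le w$.

Obtain $G_0$ from $H_K$ by substituting the standard gadgets and replacing every rung by a path of length $9/q^2$. Such a path satisfies (2), because $p_1^{9/q^2}=2^{-9/q}$. The maximum degree of $G_0$ is at most $4\mu<\Delta$.

Let $G$ be $G_0$ padded by $M=\lfloor r/(8\Delta)\rfloor$. By Lemma 4, $G$ has treewidth at most $w$ and $m\le10r/q^2$ edges.

By Lemmas 3 and 8, with probability at least $0.99$ one edge of the MST of $G_0$ separates the ends of at least $3r/4$ rung paths. Each of these paths contains an edge between the two sides. For $b\le M$, Lemma 9 then gives
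$$R_b(G)\ge\frac{3r}4-\frac r4\ge\frac{q^2m}{20}\ge\frac{1.25\,m}x .$$

It remains to bound $M$. Put $y=2^{jt\mu}$. Then $2h_K=2^{2K+j+1}\ge y$, so $r\ge2^y$. Also $y\ge2^{4\Delta}$ and $y\ge x^{t\mu/3}\ge x^{w\Delta/4608}$. Hence
$$M\ge\frac{2^y}{16\Delta}\ge e^{\sqrt y}\ge\exp\big(x^{w\Delta/10^4}\big).\qquad∎$$

Together, Theorems 1 and 2 give the width $\exp(x^{\Theta(w\Delta)})$, with absolute constants in the exponent.

### 6.3 Planar Graphs

If the treewidth may grow slowly, the heuristic can miss almost every edge outside its own forest.

**Theorem 3.** *For every $\delta>0$ there are constants $\Delta$ and $c_\delta>0$, and an infinite family of connected planar graphs of maximum degree $\Delta$ and treewidth $O(\log\log n)$, with the following property. For every $b\le c_\delta n$, with probability $1-o(1)$,*
$$R_b(G)\ge(1/3-\delta)\,m\qquad\text{and}\qquad m-R_b(G)\le(1+\delta)\,n .$$

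*Proof.* Take $\mu=1$ and $q$ small in terms of $\delta$. Let $\nu$ be a large integer, and set $s=\lceil\nu^{5/4}\rceil$.

Substitute the standard gadgets in $H_K$. Then replace every edge other than a rung by a *bundle* of $\nu$ parallel paths of length two. Replace every rung by $s$ parallel paths of length three. Call the result $G_0$.

The bottleneck of a bundle has distribution function $\Phi(z)=1-(1-z^2)^\nu$. Applying the increasing function $\Phi$ to all weights does not change the MST, and it makes the bottlenecks of the bundles uniform. So grid edges and teeth have the distributions required in Section 5.1.

For the rungs, let $z_1=\Phi^{-1}(p_1)$. Then $1-p_1\le e^{-\nu z_1^2}$, so $z_1=O_q(\nu^{-1/2})$. After the transformation, a rung is $1$-open with probability at most $sz_1^3=O_q(\nu^{-1/4})$. Fix $\nu$ so large that (2) holds and $2\nu c_1\le qs$. This choice does not depend on $K$.

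Let $\Delta=4\nu+s+1$, and let $G$ be $G_0$ padded by $M=\lfloor qsr/\Delta\rfloor$. By Lemma 4,
$$2sr\le n\le m+1,\qquad m\le(3+2q)sr .$$
Thus $M\ge c_\delta n$ for large $K$. Since $n\ge2^{4^K}$, the treewidth is at most $96(K+1)=O(\log\log n)$.

Each separated rung now contributes at least $s$ edges between the two sides. By Lemmas 3, 8 and 9, with probability at least $1-3\cdot4^{-K}$,
$$R_b(G)\ge(1-80q)sr-2qsr=(1-82q)sr .$$
Therefore $R_b(G)/m\ge(1-82q)/(3+2q)$ and $m-R_b(G)\le(2+84q)sr\le(1+42q)n$. ∎

For any fixed $x>3$, taking $\delta$ small gives graphs on which the output is, with high probability, not $x$-compacting at any width up to $c_\delta n$. By Lemma 1, the same graphs have $x$-compacting decompositions of width $O(x\Delta\log\log n)$.

The heuristic cannot do much worse. A spanning forest of a planar graph contains at least a third of its edges, so Lemma 2 gives $R_b(G)\le(2/3+O(\Delta/b))m$ for all planar graphs.

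### 6.4 Local Limits

A random rooted graph is a *local limit* of finite graphs [7] if, for every radius, the ball around a uniformly random vertex converges in distribution to the ball around the root. Every local limit is unimodular.

Give the edges of an infinite graph independent uniform weights. Its *free minimal spanning forest* consists of the edges that are not the heaviest on any finite cycle. Its *wired* minimal spanning forest is a spanning subgraph of the free one [2].

**Theorem 4.** *There is a local limit of finite planar graphs of maximum degree four that is almost surely one-ended and whose free and wired minimal spanning forests are almost surely disconnected.*

*Proof.* Take $\mu=1$ and $j=16$. Let $G_K$ be $H_K$ with the standard gadgets substituted and every rung replaced by a path of length $9/q^2$. Then $G_K$ is a subdivision of $H_K$. We use the same names for the subdivided blocks, and assign level $1$ to the inner vertices of the rung paths.

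For $k<K$, the number of vertices of level $k$ in $G_K$, divided by $r$, does not depend on $K$. By Lemma 4, these ratios are summable, and level $K$ has a vanishing share. So the level of a uniform vertex converges in distribution. Given that level, the vertex is uniform among the vertices of that level in its block. The positions of the enclosing blocks among their siblings are independent and uniform.

The terminals of $N_k$ are at distance at least $2h_k$ from its children. Hence $G_K$ converges locally to an increasing union
$$G_\infty=\bigcup_kN_k,$$
where, from the level of the root onward, each $N_k$ is a uniformly random child of $H_{k+1}$. Deleting any $N_k$ leaves a connected graph, so $G_\infty$ is one-ended.

Fix a rung in the block of the root. By (3) and the Borel–Cantelli lemma, almost surely its conditions hold at all levels $k\ge k_0$, for some $k_0$.

Let $f_K$ be the edge $f$ defined from the weights of $H_K$ alone. The position of $N_{K-1}$ in $H_K$ is uniform and independent of these weights. So $f_K$ is defined and lies in $Z_{K-1}$ with probability at most $2^{-2h_K}$. Almost surely, this happens for only finitely many $K$.

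Choose $u$ and $v$ on $\infty$-open crossings of the squares of $\lambda_{k_0}$ and $\rho_{k_0}$. Suppose that the free forest contains a path $P$ from $u$ to $v$. For all large $K$, the path $P$ lies in $N_{K-1}$. It also lies in the MST of $G_K$, because none of its edges is the heaviest on a cycle.

By Lemmas 3 and 7, $P$ must traverse $f_K$. But $f_K\notin Z_{K-1}\supseteq N_{K-1}$ for large $K$, a contradiction. So the free forest is disconnected, and hence so is the wired forest. ∎

## 7 Conclusion

On graphs of bounded treewidth and degree, the random forest heuristic achieves any desired compaction at a width independent of the size of the graph. In the worst case, that width is doubly exponential in the product of treewidth and degree, while a suitable ordering needs only linear width. On planar graphs of bounded degree, its compaction factor can stay near three even at linear width. The planar guarantees of the separator method in [1] therefore do not carry over to the heuristic.

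These are worst-case results. Our instances are very large, and they do not conflict with the good behavior that [1] reports on real datasets. They also have large faces. It remains open whether the heuristic can fail in the same way on planar triangulations of bounded degree.
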